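\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\A}{{\mathbb A}}
\newcommand{\Sp}{{\mathbb S}}
\newcommand{\F}{{\cal F}}
\newcommand{\eps}{\epsilon}
\newcommand{\noi}{\noindent}

\begin{document}

\title{\bf Decentralized Feedback Team Games of Distributed Stochastic Differential Systems: Carrier Strategies, Existence, and Rate of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider teams controlling coupled nonlinear diffusions, in which each decision maker observes only its own state and every action may enter every drift. We show that a team optimal strategy need not exist, even among relaxed strategies and even for a scalar linear-quadratic game, because signaling escapes to infinite frequency. We introduce carrier strategies, which retain such signals, and prove that for compact action sets an optimal carrier strategy always exists and has the original optimal pay-off. For smooth or product form data, we prove that strategies sampled with period $h$ are optimal up to $O(h^\gamma)$ for every $\gamma<1/16$. No convexity, nestedness or weak coupling is assumed.
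\end{abstract}

\section{Introduction}

Charalambous and Ahmed \cite{CA1,CA2} study teams of Decision Makers (DMs) who steer coupled diffusions from different noiseless observations. They characterize optimal strategies by a conditional Hamiltonian, and they solve the linear-quadratic game in which each DM observes its own Brownian motion. The game in which each DM observes its own \emph{state} is left open \cite[Remark 4]{CA2}. Its information structure is nonclassical in the sense of \cite{W68}. As noted in \cite{CA2}, the plant then serves as a communication channel, and one would like to know what passes through this channel and what it does to the complexity of the problem.

In discrete time, static reduction \cite{W88} leads to general existence theorems for nonclassical teams \cite{GYBL,Y20}. Its continuous-time counterpart is the Girsanov formulation of \cite{C13}. Existence of optimal relaxed (measure valued) strategies is asserted in \cite{CA1}. The closest work to ours is that of Pradhan and Y\"uksel \cite{PY}, who treat existence, and near optimality of piecewise constant strategies, through continuity in the Young topology. For a single DM, rates for piecewise constant controls are known under full observation \cite{Kry,JPR}, and time discretization under partial observation is studied in \cite{LTT}. We know of no earlier rate for teams with signaling.

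The main difficulty is that a continuous-time plant is a channel of unlimited bandwidth, which can be used in an unlimited number of rounds. A rapidly modulated action has almost no effect on the state, and it vanishes in the Young topology. Yet a DM who knows the modulation can read it perfectly well. We reach the following conclusions.

\begin{enumerate}
\item Optimal relaxed strategies need not exist (Theorem~\ref{T1}). Hence no argument based on compactness and continuity in the Young topology can cover general systems in which one DM's action enters another DM's drift.

\item Existence is restored by letting all actions and observations depend on a common \emph{carrier} variable. This enlargement does not change the optimal pay-off (Theorem~\ref{T2}).

\item Polynomially many rounds of signaling suffice. Whatever a team can achieve, it can achieve within $\eps$ by sampling its states ${\rm poly}(1/\eps)$ times (Theorem~\ref{T3}).

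\item Consequently, for finite action sets, $\eps$-optimal decentralized strategies can be computed in singly exponential time. Also, the minimum principle always has a solution in carrier form, for bounded data.
\end{enumerate}

Several ingredients have precedents. We use wide sense strategies as in \cite{FP}, and white noise representations as in \cite{EM}. Publicly correlated chattering appears for open loop games in \cite{Now}. Testing against product functions and discarding a small spectral remainder is the idea of weak regularity \cite{FK}. Bounding the number of rounds in order to compute an optimal cost has an analogue in \cite{BS}, and martingale couplings are used to discretize centralized problems in \cite{Dol,Tan}. The new tools here are Lemma~\ref{Linv}, which identifies the signals that no team can detect, and Lemma~\ref{Lcoup}, which lets a DM simulate a continuous observation causally from samples.

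Section~\ref{S2} formulates the game and states the main theorems. Section~\ref{S3} gives the counterexample, and Section~\ref{S4} the two lemmas. The rate is derived in Section~\ref{S5}, existence in Section~\ref{S6}, and the applications in Section~\ref{S7}.

\section{Team Games with Feedback Information Structures}\label{S2}

\subsection{Distributed Systems and Assumptions}

For $i\in{\mathbb Z}_N=\{1,\dots,N\}$, DM $i$ observes $x^i\in\R^{n_i}$ and chooses $u^i\in\A^i$. With $x=(x^1,\dots,x^N)\in\R^n$ and $u=(u^1,\dots,u^N)$, the dynamics are
\begin{equation}\label{sys}
dx^i(t)=f^i(t,x(t),u_t)\,dt+dW^i(t),\qquad x^i(0)\sim\mu^i,\quad i\in{\mathbb Z}_N .
\end{equation}
The team minimizes the expectation of $\int_0^T\ell(t,x(t),u_t)dt+\varphi(x(T))$. Constant invertible local diffusion matrices reduce to (\ref{sys}) by scaling. Noisy observations of a hidden plant are included, by assigning the plant to a DM with a single action. Throughout, $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm, and $*$ denotes transposition.

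\begin{assumptions}[Main assumptions]\label{A1}\
\begin{description}
\item[(A1)] Each $\A^i$ is a compact metric space. The initial states and the Brownian motions are mutually independent, and each $\mu^i$ has a finite second moment.
\item[(A2)] The data $f,\ell,\varphi$ are continuous, and $|f|/(1+|x|)$ and $(|\ell|+|\varphi|)/(1+|x|^2)$ are bounded.
\end{description}
\end{assumptions}

A \emph{factor} of DM $j$ is a continuous function $g(t,x^j,u^j)$ with
\[
|g|\le1,\qquad |g(t,x,u)-g(t',x',u)|\le|t-t'|^{1/2}+|x-x'| .
\]
The next condition is needed only for the rate.

\begin{assumptions}\label{A2}
There is $\rho\ge1$ such that $\ell$, $\varphi$ and each coordinate of $f$ have the form $\sum_r \lambda_r\prod_{j=1}^N g_r^j$, where the $g_r^j$ are factors, $\lambda_r\ge0$ and $\sum_r\lambda_r\le\rho$. The sums may be countable.
\end{assumptions}

This covers bounded Lipschitz pairwise drifts $\sum_jf^{ij}(t,x^j,u^j)$, as in \cite{CA2}. By Fourier expansion it also covers all smooth compactly supported data when $\A^i\subset\R^{d_i}$. Linear-quadratic data are treated in Corollary~\ref{CLQ}.

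\subsection{Feedback and Carrier Strategies}

We use the Girsanov formulation. Each DM has its own filtered probability space $(\Omega^i,\{\F^i_t\},\PP^i)$ satisfying the usual conditions. Their product is $(\Omega,\{\F_t\},\PP)$. The symbols $\E$ and $\|\cdot\|_p$ refer to this reference measure, under which the DMs are independent.

\begin{definition}[Feedback strategies]
Let $x^i$ be an $\{\F^i_t\}$-Brownian motion with initial law $\mu^i$.
\begin{description}
\item[(F1)] A \emph{relaxed} strategy of DM $i$ is a predictable process $q^i_t$ of probability measures on $\A^i$. The space $\Omega^i$ is part of the strategy, so private randomization is allowed.
\item[(F2)] It is \emph{regular} if $q^i_t$ is the point mass at a predictable functional $u^i_t$ of $x^i$.
\item[(F3)] It is \emph{sampled} with period $h=T/M$ if, on each interval $(ph,(p+1)h]$, the action $u^i_t$ is a Borel function of $x^i(0),x^i(h),\dots,x^i(ph)$ alone.
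\end{description}
With $f_t,\ell_t$ denoting the averages of $f(t,x(t),\cdot),\ell(t,x(t),\cdot)$ under $\otimes_iq^i_t$, the pay-off is
\[
J=\E\Big[\exp\Big\{\int_0^T f_t\cdot dx(t)-\frac12\int_0^T|f_t|^2dt\Big\}\Big(\int_0^T\ell_t\,dt+\varphi(x(T))\Big)\Big].
\]
\end{definition}

This is the expected cost of the weak solution of (\ref{sys}). Now put $\Sp_t=[0,t]\times[0,1]$ and $\Sp=\Sp_T$, with points $z=(t,c)$. A \emph{white noise} is a cylindrical Brownian motion on $L^2([0,1];\R^{n_i})$ in the given filtration. A function of $(\omega,t,c)$ is \emph{predictable} if it is measurable for the product of the predictable and Borel $\sigma$-algebras.

\begin{definition}[Carrier strategies]
A \emph{carrier strategy} of DM $i$ consists of a space $\Omega^i$ carrying an $\F^i_0$-measurable $x^i(0)\sim\mu^i$, a white noise $Y^i$, and a predictable $u^i(t,c)\in\A^i$. Put $x^i(t)=x^i(0)+Y^i(\Sp_t)$ and
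\[
{\cal E}_t(a)=\exp\Big\{\sum_i\int_{\Sp_t}a^i\cdot dY^i-\frac12\int_{\Sp_t}|a|^2dz\Big\}.
\]
With $f$ and $\ell$ evaluated at $(t,x(t),u(t,c))$, the pay-off is
\[
J(u)=\E[Z_T\,\Xi],\qquad Z={\cal E}(f),\qquad \Xi=\int_{\Sp}\ell\,dz+\varphi(x(T)).
\]
\end{definition}

By linear growth, $Z$ is a martingale \cite{Ben}. Under $\PP^u=Z_T\PP$,
\begin{equation}\label{obs}
Y^i(dt,dc)=f^i(t,x(t),u(t,c))\,dt\,dc+W^i(dt,dc),
\end{equation}
where the $W^i$ are independent white noises. One may think of $c$ as the phase of an infinitely fast clock that all DMs share. The state responds to the average over phases, while each DM observes every phase separately.

\begin{problem}[Team optimality]
Let $J^*,J_{rel},J_{reg},J_h$ be the infima of the pay-off over carrier, relaxed, regular and $h$-sampled strategies. Decide which infima are attained, and estimate their differences.
\end{problem}

\subsection{Main Theorems}

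\begin{theorem}[Nonexistence]\label{T1}
Let $N=2$, $T=1$, $x(0)=0$, $\A^1=\A^2=[-1,1]$, $\varphi=0$, $\eps_0=10^{-3}$, and
\[
dx^1=dW^1,\qquad dx^2=u^1dt+dW^2,\qquad \ell=\eps_0(u^1)^2+\eps_0(x^2)^2+(u^2-x^1)^2 .
\]
There is no optimal relaxed strategy and no optimal regular strategy.
\end{theorem}

\begin{theorem}[Existence without a gap]\label{T2}
Under Assumptions~\ref{A1} there is a carrier strategy $u^o$ with
\[
J(u^o)=J^*=J_{rel}=J_{reg}=\lim_{h\to0}J_h .
\]
\end{theorem}

\begin{theorem}[Polynomial rate]\label{T3}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold, and let $0<\gamma<1/16$. There is $K$, depending only on $N,n,T,\gamma$, such that
\[
0\le J_h-J^*\le e^{K\rho^2}h^\gamma .
\]
\end{theorem}

\subsection{Preliminary Lemmas}

The first lemma is a standard representation (compare \cite{EM}).

\begin{lemma}\label{Lrep}
Let $M_1,M_2,\dots$ be continuous martingales starting at $0$, with $\langle M_k,M_l\rangle_t=\int_{\Sp_t}\beta_k\cdot\beta_l\,dz$ for bounded predictable $\beta_k$. Adjoin an independent white noise $Y'$. There is a white noise $Y$ with $M_k=\int\beta_k\cdot dY$ for all $k$, and with $\int a\cdot dY=\int a\cdot dY'$ whenever $a(t,\cdot)$ is orthogonal to all $\beta_k(t,\cdot)$.
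\end{lemma}

\begin{proof}
The Gram--Schmidt procedure turns the $\beta_k(t,\cdot)$ into orthogonal vectors $\tilde\beta_k$ of norm $0$ or $1$. The same linear operations turn the $dM_k$ into $d\tilde M_k$. Let $\Pi_t$ be the projection onto the closed span of the $\tilde\beta_k$, and define
\[
\int a\cdot dY=\sum_k\int\langle a,\tilde\beta_k\rangle\,d\tilde M_k+\int(I-\Pi_t)a\cdot dY'.
\]
L\'evy's theorem shows that $Y$ is a white noise.
\end{proof}

We will also use two elementary bounds. If $\int_\Sp|a|^2\le\Lambda$ and $\int_\Sp|a'|^2\le\Lambda$ almost surely, then for $p>1$
\begin{align}
\|\sup_t{\cal E}_t(a)\|_p&\le\tfrac p{p-1}e^{(p-1)\Lambda/2},\label{mom}\\
\|{\cal E}_T(a)-{\cal E}_T(a')\|_1&\le e^{\Lambda/2}\|\log{\cal E}_T(a)-\log{\cal E}_T(a')\|_2
\le e^{\Lambda/2}(1+\sqrt\Lambda)\Big(\E\int_\Sp|a-a'|^2\Big)^{1/2}.\label{stab}
\end{align}
The first inequality in (\ref{stab}) uses only $|e^s-e^t|\le\frac12(e^s+e^t)|s-t|$. It therefore holds also when the two exponentials are formed with different noises and filtrations.

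\begin{lemma}\label{Lred}
Under Assumptions~\ref{A1} the following hold.
\begin{description}
\item[(1)] $J^*\le J_{rel}\le J_{reg}\le J_h$.
\item[(2)] The pay-off is a limit, uniformly over carrier strategies, of pay-offs whose data satisfy Assumptions~\ref{A2} with finite sums.
\end{description}
\end{lemma}

\begin{proof}
(1) Only the first inequality needs proof. Identify the measure space $[0,1]$ with $[0,1]^N$. Given a relaxed strategy, choose a predictable $u^i(t,c)$ that depends on $c$ only through $c_i$ and has law $q^i_t$ under $dc_i$. Complete $x^i$ to a white noise by Lemma~\ref{Lrep}. Then $Z_T$ is the relaxed density times an exponential driven by the noises $Y'$. The latter has conditional mean one given the original spaces, so the pay-off is unchanged.

(2) Under $\PP^u$, Gronwall's inequality gives $\sup_t|x(t)|\le\Theta:=K_0(1+|x(0)|+\sup_t|W(\Sp_t)|)$. The law of $\Theta$ does not depend on the strategy. If two sets of data have the same growth bounds and agree for $|x|\le R$, their pay-offs therefore differ by at most
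\begin{equation}\label{tail}
K_1\,\E^u[\Theta^2;\ \Theta\ge R].
\end{equation}
So we may take the data compactly supported. By the Stone--Weierstrass theorem they are then uniform limits of finite sums of products of bounded Lipschitz functions, and (\ref{stab}) applies.
\end{proof}

\section{A Linear-Quadratic Game without Optimal Strategies}\label{S3}

\begin{proof}[Proof of Theorem~\ref{T1}]
Suppose an optimal relaxed or regular strategy exists. The drift is affine and the cost is convex in $u$, so we may replace each $q^i_t$ by its mean $u^i_t$. Put $U(t)=\int_0^tu^1_sds$. Given $\omega^1$, the density is a Cameron--Martin shift of $x^2$ by $U$. Hence $\omega^1$ keeps its law, and
\[
\E^u\int_0^1x^2(t)^2dt=\frac12+\E\int_0^1U(t)^2dt .
\]

Let $s_k(t)=\pm1$ be the Rademacher functions. Let DM 1 use $s_ku^1$. Let DM 2 apply its old rule to the demodulated observation. That is, on $\Omega^2$ take $\int s_k\,dx^2$ as the new state and keep the process $u^2$. A regular strategy remains regular. The density does not change, and neither do the first and third terms of $\ell$. The process $U$ is replaced by $\int_0^ts_ku^1ds$, which tends to $0$ in $L^2$. Optimality thus forces $U=0$. Then $u^2$ is independent of the centered process $x^1$, so $J\ge\frac12+\frac{\eps_0}2$.

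Now let $u^1_t={\rm sgn}\,x^1(1/3)$ for $t>1/3$ and $u^2_t=a\,{\rm sgn}\,x^2(2/3)$ for $t>2/3$, with zero actions before these times, where
\[
a=\E|x^1(1/3)|\cdot{\rm Prob}\{|W^2(2/3)|<1/3\}>0.14 .
\]
For $t>2/3$ we have $\E^u[x^1(t)\,{\rm sgn}\,x^2(2/3)]=a$. Hence
\[
J\le\tfrac12+\tfrac{\eps_0}2+2\eps_0-\tfrac{a^2}3<\tfrac12+\tfrac{\eps_0}2,
\]
a contradiction.
\end{proof}

\begin{remark}
The example satisfies Assumptions 1 and 2 of \cite{CA1}, so those assumptions do not ensure existence for feedback information structures. The same proof works for unconstrained square integrable actions. For small $\eps_0$ it also works with the bounded smooth cost obtained by replacing $x^1$ with $\tanh x^1$ and $(x^2)^2$ with $1-e^{-(x^2)^2}$, since the Gaussian mean of the latter is strictly smallest at zero shift.
\end{remark}

\section{Undetectable Signals and Causal Simulation}\label{S4}

Fix $0<\theta<1$. From now on $K$ denotes constants depending only on $N,n,T,\theta$, and $C$ denotes constants of the form $e^{K\rho^2}$. Neither depends on the number of terms in the sums.

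\subsection{Undetectable Signals}

Suppose each coordinate of the process $f$ is a finite sum $\sum_r\lambda_r\prod_jg^j_r$, where $\lambda_r\ge0$, $\sum\lambda_r\le\rho$, and $g^j_r$ is predictable on $\Omega^j\times\Sp$ with $|g^j_r|\le1$. Collecting coordinates, $f^i=\sum_r\lambda_rv_r\prod_jg^j_r$ with unit vectors $v_r$ and $\sum\lambda_r\le n\rho$. Let $\psi^i$ be the vector with entries $(\lambda_r/n\rho)^{1/2}\prod_{j\ne i}g^j_r$. Let $\phi^i$ be the matrix with rows $(n\rho\lambda_r)^{1/2}g^i_rv_r^*$. Then
\begin{equation}\label{split}
f^i=\phi^{i*}\psi^i,\qquad|\phi^i|\le n\rho,\qquad|\psi^i|\le1 .
\end{equation}
Here $\phi^i$ depends only on $\omega^i$, while $\psi^i$ does not depend on $\omega^i$. We call $\psi^i$ the \emph{signal} to DM $i$.

For a random variable $X$ and a process $r$ define
\[
\|X\|_\square=\sup\E\Big[X\prod_iF^i\Big],\qquad
\|r\|_w=\sup_a\Big\|\sup_t\Big|\int_{\Sp_t}r\cdot a\,dz\Big|\,\Big\|_2 .
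\]
The first supremum is over bounded $F^i$ on $\Omega^i$ with $\|F^i\|_2\le1$. The second is over \emph{deterministic} $a$ with $\int_\Sp|a|^2\le1$. Under Assumptions~\ref{A2} the total cost is a mixture of products, so
\begin{equation}\label{cost}
|\E[X\Xi]|\le(T+1)\rho\,\|X\|_\square .
\end{equation}
A signal can have large energy and small norm $\|\cdot\|_w$. The next lemma shows that such a signal is useless, however the DMs interact.

\begin{lemma}\label{Linv}
For each $i$ let $\bar\psi^i$ be predictable, not depend on $\omega^i$, and satisfy $\int_\Sp|\bar\psi^i|^2\le K$ almost surely. Put $\bar f^i=\phi^{i*}\bar\psi^i$. Then
\[
\|{\cal E}_T(f)-{\cal E}_T(\bar f)\|_\square\le C\eps^\theta,\qquad\eps=\max_i\|\psi^i-\bar\psi^i\|_w .
\]
\end{lemma}

\begin{proof}
Put $\bar Z={\cal E}(\bar f)$, $X={\cal E}(f)-\bar Z$ and $r^i=\psi^i-\bar\psi^i$. Then
\[
dX=\sum_i(Xf^i+\bar Z\phi^{i*}r^i)\cdot dY^i .
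\]
Fix test functions $F^i$ and let $F^i_t=\E[F^i|\F^i_t]$. Let $D^i$ be the Kunita--Watanabe integrand of this martingale with respect to $Y^i$. It depends only on $\omega^i$, and $\E\int_\Sp|D^i|^2\le1$. Since $F^i$ is bounded, $\int_\Sp|D^i|^2$ has all moments. Together with (\ref{mom}), this makes all local martingales below true martingales.

Write $F^{-i}_t=\prod_{j\ne i}F^j_t$, and similarly $F^{-i,-l}_t$. By independence these products are martingales. Computing covariations,
\begin{equation}\label{duh}
\E\Big[X_t\prod_iF^i\Big]=\sum_i\E\int_{\Sp_t}X_sF_s^{-i}D^i\cdot f^i\,dz+\sum_i\E\int_0^t\bar Z_sF^{-i}_s\,dA^i_s,
\end{equation}
where $A^i_t=\int_{\Sp_t}(\phi^iD^i)\cdot r^i\,dz$.

For fixed $z=(s,c)$, the variable $F^{-i}_sD^i\cdot f^i$ is a weighted sum of products. Hence
\[
|\E[X_sF^{-i}_sD^i\cdot f^i]|\le n\rho\,\|X_s\|_\square\|D^i(z)\|_2 ,
\]
and the first sum in (\ref{duh}) is at most $K\rho(\int_0^t\|X_s\|_\square^2ds)^{1/2}$.

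For the second sum, fix $i$ and put $A^\#=\sup_t|A^i_t|$. Given $\omega^i$, the function $\phi^iD^i$ is deterministic and the law of $r^i$ is unchanged. This and the Cauchy--Schwarz inequality give
\begin{equation}\label{Ab}
\|A^\#\|_2\le C\eps,\qquad A^\#\le C\Big(\int_\Sp|D^i|^2\Big)^{1/2}.
\end{equation}
The process $\bar ZF^{-i}$ is a martingale plus $\sum_{l\ne i}\int_{\Sp_t}\bar Z_sF_s^{-i,-l}D^l\cdot\bar f^l\,dz$. Integration by parts therefore gives
\[
\Big|\E\int_0^t\bar ZF^{-i}dA^i\Big|\le\E\big[A^\#V\sup_s\bar Z_s\big],\qquad
V=|F^{-i}_t|+C\sum_{l\ne i}\Big(\int_\Sp|F_s^{-i,-l}D^l|^2dz\Big)^{1/2}.
\]
The variable $V$ does not depend on $\omega^i$, and $\|V\|_2\le C$ by independence. The two bounds in (\ref{Ab}) give $\|A^\#V\|_1\le C\eps$ and $\|A^\#V\|_2\le C$, respectively. By interpolation, $\|A^\#V\|_{2/(1+\theta)}\le C\eps^\theta$. H\"older's inequality and (\ref{mom}) now bound the second sum by $C\eps^\theta$. Thus
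\[
\|X_t\|_\square^2\le C\eps^{2\theta}+K\rho^2\int_0^t\|X_s\|_\square^2ds,
\]
and Gronwall's inequality completes the proof.
\end{proof}

\subsection{Causal Simulation from Samples}

Let $h=T/M$, and call $I_p=(ph,(p+1)h]\times[0,1]$, $0\le p<M$, a \emph{cell}. The next lemma concerns one DM, so we omit its index.

\begin{lemma}\label{Lcoup}
Let $Y$ be a white noise, $\sigma$ a predictable matrix process, and $\hat\sigma_p$ an $\F_{ph}$-measurable matrix of the same size, with $|\sigma|^2,|\hat\sigma_p|^2\le\Lambda$ for some $\Lambda>0$. Put
\[
S_p=\int_{\Sp_{ph}}\sigma\,dY,\qquad R_p=\sum_{k<p}\Big(h\hat\sigma_k\hat\sigma_k^*-\int_{I_k}\sigma\sigma^*dz\Big).
\]
The probability space has an extension carrying vectors $w_0,\dots,w_{M-1}$ with the following properties.
\begin{description}
\item[(1)] $w_p\sim N(0,hI)$ is independent of $\F_{ph}\vee\sigma(w_k:k<p)$.
\item[(2)] With $\hat S_p=\sum_{k<p}\hat\sigma_kw_k$, for every $p\le M$ and every deterministic $a$,
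\[
\E|a\cdot(\hat S_p-S_p)|^2\le6|a|^2\big(2h\Lambda+\E\max_k|R_k|\big).
\]
\end{description}
\end{lemma}

\begin{proof}
The samples $w_p$ will be paid into a Gaussian buffer $b$, from which $S$ is then drawn. A little artificial noise keeps the buffer nondegenerate.

Adjoin independent vectors $w_p\sim N(0,hI)$ and $w'_p\sim N(0,I)$, and call the product measure $\PP_0$. Put $\eta_{-1}=0$ and $\eta_p=2h\Lambda+\max_{k\le p}|R_k|$. Starting from $b_0=0$, define
\begin{align*}
b_p^+&=b_p+\hat\sigma_pw_p+\sqrt{\eta_p-\eta_{p-1}}\,w'_p, & b_{p+1}&=b_p^+-(S_{p+1}-S_p),\\
V_p^+&=R_p+\eta_pI+h\hat\sigma_p\hat\sigma_p^*, & V_p&=R_p+\eta_{p-1}I .
\end{align*}
Then $V_{p+1}=V_p^+-\int_{I_p}\sigma\sigma^*dz$. Let $G_V$ be the $N(0,V)$ density, and put
\[
L_p=G_{V_{p+1}}(b_{p+1})/G_{V_p^+}(b_p^+).
\]

Within the cell, let $b(t)=b_p^+-\int\sigma\,dY$ and $V(t)=V_p^+-\int\sigma\sigma^*dz$, both integrals being over $I_p\cap\Sp_t$. Then $V(t)\ge h\Lambda I$. By It\^o's formula and the heat equation, $G_{V(t)}(b(t))$ is a bounded martingale, given all the $w_k,w'_k$. So $L_p$ has conditional mean one given $\F_{ph}$ and all these vectors.

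Define $\hat\PP=(\prod_pL_p)\PP_0$ and ${\cal G}_p=\F_{ph}\vee\sigma(w_k,w'_k:k<p)$. On ${\cal G}_p\vee\sigma(w_p,w'_p)$ the density of $\hat\PP$ is $\prod_{k<p}L_k$, which is ${\cal G}_p$-measurable. Hence $(w_p,w'_p)$ keeps its law and is independent of ${\cal G}_p$. This proves (1).

Next fix $\omega$. We claim that $\prod_{k<p}L_k$, times the Gaussian law of $(w_k,w'_k)_{k<p}$, is a probability measure under which $b_p\sim N(0,V_p)$. If this holds for $p$, then $b_p^+\sim N(0,V_p^+)$. Multiplication by $L_p$ replaces the density of $b_p^+$ by $G_{V_{p+1}}(\,\cdot-(S_{p+1}-S_p))$, which is the claim for $p+1$. The case $p=M$ shows that $\hat\PP$ has the original marginal on $\Omega$, so it is an extension.

Finally,
\[
\hat S_p-S_p=b_p-\sum_{k<p}\sqrt{\eta_k-\eta_{k-1}}\,w'_k .
\]
In the direction $a$, the first term has second moment $\E\,a^*V_pa\le2|a|^2\E\eta_M$. The second is a martingale, with second moment at most $|a|^2\E\eta_M$. This gives (2).
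\end{proof}

\section{Approximation by Sampled Strategies}\label{S5}

\begin{proof}[Proof of Theorem~\ref{T3}]
Take $\theta=16\gamma$ and fix a carrier strategy $u$. We construct a sampled strategy with pay-off at most $J(u)+Ch^\gamma$. We may assume $h\le1$ and, by (\ref{stab}), that the sums in Assumptions~\ref{A2} are finite.

On each cell $I_p$, replace the arguments $(t,x(t))$ of $f$ and $\ell$ by $(ph,x(ph))$. By (\ref{stab}) this changes the pay-off by at most $C\sqrt h$. Below, $Z,\Xi,\phi^i,\psi^i$ refer to these frozen data.

Put $\delta=h^{1/8}$. Group consecutive cells into at most $K/\delta$ \emph{blocks} $B_m$, each of duration at most $\delta$, with starting times $t_m$.

\medskip
\noi{\bf Step 1: A criterion.} Suppose $r=r'+r''$, where on each block:
\begin{itemize}
\item $\int_{B_m}(|r'|^2+|r''|^2)dz\le K\delta$ almost surely;
\item the restrictions of $r'$ to successive blocks are martingale differences;
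\item $\E(\int_{B_m}r''\cdot a\,dz)^2\le K\delta^2\int_{B_m}|a|^2dz$ for deterministic $a$.
\end{itemize}
Then $\|r\|_w\le K\sqrt\delta$. To see this, let $a_m^2=\int_{B_m}|a|^2$ with $\sum a_m^2\le1$. An incomplete block contributes at most $K\sqrt\delta$. By Doob's inequality, the complete blocks of $r'$ contribute at most $K(\delta\sum a_m^2)^{1/2}$. Those of $r''$ contribute at most $K\delta\sum a_m\le K\sqrt\delta$.

\medskip
\noi{\bf Step 2: Signals of low rank.} Fix $i$ and omit it. For $z\in B_m$ put $\psi'(z)=\E[\psi(z)|\F_{t_m}]$. For a random vector $v$, let $v\otimes v$ be the operator $\chi\mapsto v\cdot\E[v\chi]$ on $L^2(\PP)$. The operator $\int_{B_m}\psi'\otimes\psi'\,dz$ has trace at most $\delta$. Hence at most $1/\delta$ of its eigenvalues $\tau_k$ exceed $\delta^2$. Let $\chi_k$ be corresponding orthonormal eigenvectors.

Let $\xi_m$ be the random vector with entries $\sqrt{\tau_k/\delta}\,\chi_k$. Let $e(z)$ be the deterministic matrix with columns $\sqrt{\delta/\tau_k}\,\E[\chi_k\psi'(z)]$. Pad both with zeros to a size independent of $m$. The nonzero columns of $e$ are orthogonal in $L^2(B_m)$ with squared norm $\delta$, and $\xi_m=\delta^{-1}\int_{B_m}e^*\psi'dz$. Bessel's inequality, in $L^2(B_m)$ and in $L^2(\PP)$, gives
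\begin{equation}\label{pca}
|\xi_m|\le1,\qquad|e(z)|^2\le1/\delta,\qquad\int_{B_m}e^*e\,dz\le\delta I .
\end{equation}
The vector $\xi_m$ is $\F_{t_m}$-measurable and does not depend on $\omega^i$.

Put $\bar\psi(z)=e(z)\xi_m$ and $r''=\psi'-\bar\psi$. Thus $\bar\psi(z)$ is the projection of $\psi'(z)$ onto the span of the $\chi_k$. It follows that $\|r''(z)\|_2\le1$ and that $\int_{B_m}r''\otimes r''dz$ has operator norm at most $\delta^2$. Step 1, with $r'=\psi-\psi'$, gives $\|\psi-\bar\psi\|_w\le K\sqrt\delta$. Let $\bar Z$ be the exponential with drifts $\phi^{i*}\bar\psi^i$. By Lemma~\ref{Linv} and (\ref{cost}),
\begin{equation}\label{c1}
|\E[(Z_T-\bar Z_T)\Xi]|\le C\delta^{\theta/2}.
\end{equation}

\medskip
\noi{\bf Step 3: One point in each cell.} Let $z_p\in I_p$ be points common to all DMs. Using a fresh private random number, DM $i$ draws $\hat u^i_p$ from the conditional law of $u^i(z_p)$ given $\F^i_{ph}$. We take versions of these laws that are jointly measurable in $z_p$. By independence, $\hat u_p$ and $u(z_p)$ have the same conditional law given $\F_{ph}$.

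Let $\hat\phi^i_p,\hat\psi^i_p,\hat\ell_p$ be the values of $\phi^i,\psi^i,\ell$ at $(ph,x(ph),\hat u_p)$. Define
\[
\sigma^i(z)=\begin{bmatrix}e^i(z)^*\phi^i(z)\\ I\end{bmatrix},\qquad
\hat\sigma^i_p=\begin{bmatrix}e^i(z_p)^*\hat\phi^i_p\\ I\end{bmatrix},\qquad
\hat\Xi=h\sum_p\hat\ell_p+\varphi(x(T)).
\]
Both matrices belong to DM $i$ and have squared norm at most $\Lambda=C/\delta$. Let $S^i_p,R^i_p$ be as in Lemma~\ref{Lcoup}.

Suppose for a moment that the $z_p$ are independent and uniform in their cells. Then $R^i_p$ and the partial sums of $\hat\Xi-\Xi$ are martingales in $p$, with increments bounded by $2h\Lambda$ and $2h\rho$. Next consider the errors made in replacing $\int_{B_m}r''\otimes r''$ and $\int_{B_m}e^*e$ by their sums over the points $z_p$, with weight $h$. Summed over $m$, their mean squared Hilbert--Schmidt norms are at most $Th$ and $Th/\delta^2$.

Recall that $h=\delta^8$. Applying Markov's inequality to these $3N+1$ quantities, we can fix deterministic points $z_p$ such that, for all $i$ and $m$,
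\begin{gather}
\|\max_p|R^i_p|\,\|_2\le C\delta^3,\qquad\|\hat\Xi-\Xi\|_2\le C\delta^4,\label{s1}\\
h\sum_{I_p\subset B_m}r''(z_p)\otimes r''(z_p)\le K\delta^2I,\qquad h\sum_{I_p\subset B_m}e(z_p)^*e(z_p)\le K\delta I.\label{s2}
\end{gather}

\medskip
\noi{\bf Step 4: The sampled strategy.} Add the draw $\hat u^i_p$ to the filtration of DM $i$ at time $ph$. Apply Lemma~\ref{Lcoup} to each DM separately, and take the product of the extensions. By (\ref{s1}),
\begin{equation}\label{close}
\|a\cdot(\hat S^i_p-S^i_p)\|_2\le C\delta^{3/2}|a| .
\end{equation}
Let $\hat x^i$ start at $x^i(0)$, have increments $w^i_p$ over the cells, and be interpolated by independent Brownian bridges. By part (1) of Lemma~\ref{Lcoup}, it is a Brownian motion in the filtration
\[
\hat\F^i_t=\F^i_{ph}\vee\sigma(\hat x^i(s):s\le t),\qquad ph\le t<(p+1)h .
\]
The process equal to $\hat u^i_p$ on $(ph,(p+1)h]$ is predictable in this filtration. So $(\hat x,\hat u)$ is a feedback strategy, in which $\hat x^i$ is the true state and the old path $x^i$ is an internal simulation run by DM $i$. The last rows of (\ref{close}) give
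\begin{equation}\label{state}
\|\hat x(ph)-x(ph)\|_2\le C\delta^{3/2}.
\end{equation}

\medskip
\noi{\bf Step 5: Comparison of pay-offs.} Let $\hat Z$ and $\check Z$ be the exponentials driven by $\hat x$ whose drifts on the $p$th cell are $\hat\phi_p^{i*}\hat\psi^i_p$ and $\hat\phi_p^{i*}\bar\psi^i(z_p)$, respectively.

Pad $\xi^i_m$ with $n_i$ zeros. On $B_m$, the drifts of $\bar Z$ and $\check Z$ are then $\sigma^{i*}\xi^i_m$ and $\hat\sigma_p^{i*}\xi^i_m$. With $\Delta_m$ denoting the increment over $B_m$,
\[
\log\bar Z_T-\log\check Z_T=\sum_{i,m}\Big\{\xi^i_m\cdot\Delta_m(S^i-\hat S^i)+\tfrac12\,\xi_m^{i*}(\Delta_mR^i)\xi^i_m\Big\}.
\]
The vector $\xi^i_m$ is independent of $(S^i,\hat S^i)$. By (\ref{pca}), (\ref{s1}) and (\ref{close}), the right side has $L^2$ norm at most $C\delta^{-1}\delta^{3/2}$. The drifts of both exponentials have energy at most $K\rho^2$, by (\ref{pca}) and (\ref{s2}). Hence (\ref{stab}) and (\ref{s1}) give
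\begin{equation}\label{c2}
|\E[\bar Z_T\Xi]-\E[\check Z_T\hat\Xi]|\le C\sqrt\delta .
\end{equation}

Next write $\hat\psi_p-\bar\psi(z_p)=(\hat\psi_p-\psi'(z_p))+r''(z_p)$, and regard both terms as functions on $\Sp$ that are constant on cells. On $B_m$, the first term has mean zero given the original $\F_{t_m}$ and the draws made before time $t_m$. By (\ref{s2}), Step 1 applies again. Now use Lemma~\ref{Linv} in the filtrations $\hat\F^i$, after completing $\hat x^i$ to a white noise. Since $\hat\Xi$ is also a mixture of products,
\begin{equation}\label{c3}
|\E[(\hat Z_T-\check Z_T)\hat\Xi]|\le C\delta^{\theta/2}.
\end{equation}
Finally, $J(\hat u)$ is obtained from $\E[\hat Z_T\hat\Xi]$ by replacing $(ph,x(ph))$ with $(t,\hat x(t))$, and $x(T)$ with $\hat x(T)$. By (\ref{stab}) and (\ref{state}), this costs at most $C\delta^{3/2}$. Adding (\ref{c1}), (\ref{c2}) and (\ref{c3}),
\[
|J(\hat u)-J(u)|\le C\delta^{\theta/2}=Ch^\gamma .
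\]

It remains to remove the randomization. Each $w^i_p$ is independent of $x^i(0)$, the earlier increments and $\hat u^i_0,\dots,\hat u^i_p$. So the law of $(\hat x^i,\hat u^i)$ is realized by taking $\hat u^i_p$ to be a Borel function of $x^i(0),w^i_0,\dots,w^i_{p-1}$ and a random seed independent of $\hat x^i$. Then $J(\hat u)$ is an average over the seeds of pay-offs of sampled strategies. Therefore $J_h\le J(\hat u)\le J(u)+Ch^\gamma$.
\end{proof}

\section{Existence of Team Optimal Carrier Strategies}\label{S6}

\begin{proof}[Proof of Theorem~\ref{T2}]
Lemma~\ref{Lred} and Theorem~\ref{T3} give $J^*=J_{rel}=J_{reg}=\lim J_h$. Take regular strategies $u_\alpha$, $\alpha=1,2,\dots$, with $J(u_\alpha)\to J^*$. Fix a sequence of approximating data as in Lemma~\ref{Lred}(2). Let ${\cal D}^j$ be the countable set of their factors for DM $j$, together with the constant $1$.

We construct one carrier strategy $u^o$ and one subsequence along which $J(u_\alpha)\to J(u^o)$ for each of the approximating data. Since the approximation is uniform over strategies, the same then holds for the original data, which proves the theorem.

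\medskip
\noi{\bf Step 1: The carrier.} For a scalar process on $[0,T]$, let $\|r\|_o=\sup\|\int ra\,dt\|_2$, the supremum being over deterministic $a$ with $\int a^2dt\le1$. For $g\in{\cal D}^j$ put $g_\alpha(t)=g(t,x^j(t),u^j_\alpha(t))$. Take its singular value decomposition, in decreasing order,
\[
g_\alpha(t)=\sum_k\chi_{\alpha,k}\,e_{\alpha,k}(t),\qquad e_{\alpha,k}(t)=\E[\chi_{\alpha,k}\,g_\alpha(t)]\in[-1,1],
\]
with the $\chi_{\alpha,k}$ orthonormal in $L^2(\PP^j)$. The remainder after $k$ terms has norm $\|\cdot\|_o$ at most $\sqrt{T/k}$.

List the functions $e_{\alpha,k}$, over all $j,g,k$, as the coordinates of a deterministic map $\kappa_\alpha:[0,T]\to{\mathbb K}=[-1,1]^{\mathbb N}$. Let $\nu_\alpha$ be the image of $dt$ under $t\mapsto(t,\kappa_\alpha(t))$. Along a subsequence, $\nu_\alpha$ converges weakly to a measure $\nu=dt\,\nu_t(dy)$ on $[0,T]\times{\mathbb K}$.

\medskip
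\noi{\bf Step 2: The limit strategy.} Let $m^j_\alpha$ be the image of $dt$ under $t\mapsto(t,\kappa_\alpha(t),u^j_\alpha(t))$. For $\beta=g\pi$, where $g\in{\cal D}^j$ and $\pi$ is a monomial on ${\mathbb K}$, put $S^j_{\alpha,\beta}=\int g_\alpha\pi(\kappa_\alpha)dx^j$. The laws of
\[
\zeta^j_\alpha=\big(x^j,\ m^j_\alpha,\ (S^j_{\alpha,\beta})_\beta\big)
\]
are tight, because the integrands are bounded and the measures live on a compact space. Pass to a subsequence along which $\zeta^j_\alpha$ converges in law to $\zeta^j=(x^j,m^j,(S^j_\beta)_\beta)$. Let $\Omega^j$ be the canonical space of $\zeta^j$, with its augmented natural filtration.

By uniform integrability, the $S^j_\beta$ are continuous martingales with brackets $(\int\beta\beta'dm^j)I$. Moreover $x^j=x^j(0)+S^j_1$. The measure $m^j$ is adapted and has marginal $\nu$. It therefore has a predictable disintegration $m^j=\nu(dt,dy)\,q^j(t,y,dv)$.

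Identify $[0,1]$ with $[0,1]^{N+1}$ and write $c=(c_0,\dots,c_N)$. Choose a Borel map $y(t,c_0)$ with law $\nu_t$ under $dc_0$. Choose predictable maps $U^j(t,y,c_j)$ with law $q^j(t,y,\cdot)$ under $dc_j$. Define
\[
u^{j,o}(t,c)=U^j\big(t,y(t,c_0),c_j\big).
\]
Lemma~\ref{Lrep} gives white noises $Y^j$ such that
\[
S^j_\beta=\int g\big(t,x^j(t),u^{j,o}(t,c)\big)\,\pi\big(y(t,c_0)\big)\,dY^j .
\]
In particular $x^j(t)=x^j(0)+Y^j(\Sp_t)$. This defines the carrier strategy $u^o$.

\medskip
\noi{\bf Step 3: Simple signals.} Fix one of the approximating sets of data, and let $0<\eps<1$. For a factor $g$ of DM $j$, put $\bar g(t,y)=\int g(t,x^j(t),v)\,q^j(t,y,dv)$.

Call a process \emph{simple} if it is a finite sum of terms $\xi\,1_{\{t>s\}}\pi(y)$, where $\xi$ is a bounded continuous function of $\zeta^j$ stopped at $s$. Simple processes form an algebra, and they are dense among the predictable elements of $L^2(\PP^j\otimes\nu)$. Choose a simple $g^\eps$ within $\eps$ of $\bar g$ in this space. After composing with a polynomial approximation of truncation, we may assume $|g^\eps|\le1$. Let $g^\eps_\alpha(t)$ be the same function evaluated at $\zeta^j_\alpha$ and $y=\kappa_\alpha(t)$.

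Let $Z^\eps$ be the terminal density obtained by replacing every factor $g$ by $g^\eps$ in the signals $\psi^i$ of (\ref{split}), leaving the $\phi^i$ unchanged. Let $\Xi^\eps$ be obtained by the same replacement in $\ell$. Define $Z^\eps_\alpha,\Xi^\eps_\alpha$ in the same way for $u_\alpha$.

Now $\log Z^\eps$ is a polynomial in the coefficients $\xi$, the increments of the $S^i_\beta$, and the integrals $\int1_{\{t>s\}}\beta\beta'dm^i$. So $Z^\eps\Xi^\eps$ is a continuous function of $\zeta=(\zeta^1,\dots,\zeta^N)$, and $Z_\alpha^\eps\Xi_\alpha^\eps$ is the same function of $\zeta_\alpha$. The indicators cause no discontinuity, since all time marginals are Lebesgue measure. By (\ref{mom}),
\begin{equation}\label{e1}
\lim_\alpha\E[Z^\eps_\alpha\Xi^\eps_\alpha]=\E[Z^\eps\Xi^\eps].
\end{equation}

Let $\bar\psi^i$ and $\bar Z$ be formed with the $\bar g$ in place of the $g^\eps$. As $\eps\to0$, we have $\Xi^\eps\to\Xi$ in $L^2$ and, by (\ref{stab}), $Z^\eps\to\bar Z$ in $L^1$. In particular $\bar Z$ is a function of $\zeta$.

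The signal $\bar\psi^i$ is the average of $\psi^i$ over the $c_j$ with $j\ne0,i$. Hence $\phi^{i*}(\psi^i-\bar\psi^i)$ is orthogonal to every function of $(c_0,c_i)$. By Lemma~\ref{Lrep}, $Z_T/\bar Z$ is an exponential driven by the auxiliary noises $Y'$, so it has conditional mean one given $\zeta$. Therefore
\begin{equation}\label{e2}
\lim_{\eps\to0}\E[Z^\eps\Xi^\eps]=\E[\bar Z\,\Xi]=J(u^o).
\end{equation}

\medskip
\noi{\bf Step 4: The remainder is undetectable.} Put $r_\alpha=g_\alpha-g^\eps_\alpha$. We claim that
\begin{equation}\label{e3}
\limsup_\alpha\|r_\alpha\|_o\le\eps .
\end{equation}
Let $b_1,b_2,\dots$ be an orthonormal basis of $L^2(\nu)$ consisting of continuous functions. Let $\Pi_{\alpha,L}$ be the projection in $L^2[0,T]$ onto the span of $b_l(t,\kappa_\alpha(t))$, $l\le L$. The Gram matrix of these functions tends to the identity.

By Parseval's identity, each function $1_{\{t>s\}}\pi(\kappa_\alpha(t))$ has distance tending to zero from this span, as $\alpha\to\infty$ and then $L\to\infty$. These functions include every $e_{\alpha,k}$ and all time profiles of $g^\eps_\alpha$. The singular value remainders are uniformly small by Step 1. Hence
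\[
\lim_L\limsup_\alpha\|(I-\Pi_{\alpha,L})r_\alpha\|_o=0 .
\]
On the other hand, the convergence of $\zeta^j_\alpha$ gives
\[
\|\Pi_{\alpha,L}r_\alpha\|_o^2\le\E\int_0^T|\Pi_{\alpha,L}r_\alpha|^2dt\ \longrightarrow\ \sum_{l\le L}\E\Big(\int(\bar g-g^\eps)\,b_l\,d\nu\Big)^2\le\eps^2 .
\]
This proves (\ref{e3}).

Cutting $[0,T]$ into $k$ equal intervals gives $\|r_\alpha\|_w\le\sqrt k\,\|r_\alpha\|_o+2\sqrt{T/k}$. So $\limsup_\alpha\|r_\alpha\|_w\le K\sqrt\eps$. Multiplication by an independent process bounded by one does not increase $\|\cdot\|_w$. Replacing the factors one at a time, we obtain
\[
\limsup_\alpha\|\psi^i_\alpha-\psi^{i,\eps}_\alpha\|_w\le K\sqrt\eps,\qquad
\limsup_\alpha\|\Xi_\alpha-\Xi^\eps_\alpha\|_2\le C\sqrt\eps .
\]
Lemma~\ref{Linv}, (\ref{cost}) and (\ref{mom}) now yield
\[
\limsup_\alpha\big|J(u_\alpha)-\E[Z^\eps_\alpha\Xi^\eps_\alpha]\big|\le C\eps^{\theta/2}.
\]
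Together with (\ref{e1}) and (\ref{e2}), this gives $J(u_\alpha)\to J(u^o)$.
\end{proof}

\noi We record two observations.

\begin{description}
\item[(O1):] The proof identifies what passes through the plant. Only the component of a signal that lies along the deterministic waveforms collected in $\kappa_\alpha$ is received. The rest acts as private chattering.

\item[(O2):] If $f$ is Lipschitz in $x$, every sampled strategy gives (\ref{sys}) a unique strong solution. So the strong and weak formulations of the decentralized feedback game have the same optimal pay-off.
\end{description}

\section{Applications}\label{S7}

\subsection{Linear-Quadratic Games with Bounded Actions}

\begin{corollary}\label{CLQ}
Let $f$ be affine and $\ell,\varphi$ quadratic in $(x,u)$, with coefficients Lipschitz in $t$. Suppose (A1) holds with compact $\A^i\subset\R^{d_i}$ and Gaussian $\mu^i$. Then an optimal carrier strategy exists, and $J_h-J^*=O(h^{\gamma'})$ for some $\gamma'>0$ depending on the data.
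\end{corollary}

\begin{proof}
Existence is Theorem~\ref{T2}. Truncate each coordinate of $x$ at $\pm R$ in the data. By (\ref{tail}), pay-offs change by $O(e^{-aR^2})$ for some $a>0$. After dividing the costs by $R^2$, Assumptions~\ref{A2} hold with $\rho=O(R)$. Theorem~\ref{T3} gives $J_h-J^*=O(e^{a'R^2}h^\gamma+e^{-aR^2})$ for some $a'$. Take $R^2$ to be a small multiple of $\log(1/h)$.
\end{proof}

\subsection{Computational Complexity}

Even with polynomially many samples, exhaustive search over decentralized strategies takes doubly exponential time. The subsampling method for free games \cite{AIM} removes one exponential. The resulting bound has the same form as that of backward induction over the observation histories of a single DM.

\begin{corollary}
Fix a game satisfying Assumptions~\ref{A1} and~\ref{A2}, with finite action sets and deterministic $x(0)$. An $\eps$-optimal sampled strategy, and $J^*$ to within $\eps$, can be computed with $\exp({\rm poly}(1/\eps))$ arithmetic operations and evaluations of the data.
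\end{corollary}

\begin{proof}
By Theorem~\ref{T3}, we may restrict to sampled strategies with $h$ polynomial in $\eps$. Freeze $(t,x)$ on each cell, cap the density at $1/\eps$, truncate the increments at $1/\eps$, and round them to a polynomially fine lattice. By (\ref{mom}), (\ref{stab}) and the Lipschitz bounds, each operation changes all pay-offs by $O(\eps)$.

The pay-off is now $\E\,G(y^1,a^1,\dots,y^N,a^N)$. Here the rounded histories $y^i$ are independent, the $a^i$ are action sequences, and $|G|=O(1/\eps)$. The table $G$ has $D=\exp({\rm poly}(1/\eps))$ entries. The discarded digits act only as private randomization, so we may restrict to causal maps $y^i\mapsto a^i$.

Let $\pi^i$ be the law of $(y^i,a^i)$ under optimal causal maps, and extend $G$ multilinearly to laws. By Hoeffding's inequality and a union bound, we can choose successively empirical measures $\hat\pi^1,\dots,\hat\pi^{N-1}$, each on $s=O(\eps^{-4}\log D)$ points, such that
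\[
|G(\hat\pi^1,\dots,\hat\pi^{i-1},\hat\pi^i-\pi^i,\,\cdot\,)|\le\eps
\]
for all values of the remaining arguments. For $i=N,\dots,1$, let $\tilde\pi^i$ be the law of a best causal response to $(\hat\pi^{<i},\tilde\pi^{>i})$, found by backward induction. Then $G(\hat\pi^{<N},\tilde\pi^N)\le G(\pi)+N\eps$, and for $i<N$
\[
G(\hat\pi^{<i},\tilde\pi^{\ge i})\le G(\hat\pi^{<i},\pi^i,\tilde\pi^{>i})\le G(\hat\pi^{\le i},\tilde\pi^{>i})+\eps .
\]
So $\tilde\pi$ is $2N\eps$-optimal. The algorithm tries all of the at most $D^{Ns}$ choices of empirical measures, computes these responses, and keeps the best result. Rescaling $\eps$ completes the proof.
\end{proof}

\subsection{The Minimum Principle}

The necessary conditions in \cite{CA2} presuppose an optimal strategy, which Theorem~\ref{T1} shows may be absent. In carrier form this hypothesis can be dropped. Define ${\cal H}(t,x,Q,u)=\ell(t,x,u)+Q\cdot f(t,x,u)$.

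\begin{corollary}
Suppose Assumptions~\ref{A1} hold with bounded data. Let $u^o$ be given by Theorem~\ref{T2}. Let $Q(t,c)$ be the Kunita--Watanabe integrand of $\E^{u^o}[\Xi|\F_t]$ with respect to the noise $W$ in (\ref{obs}). For every carrier strategy $v=(v^1,\dots,v^N)$ with the same spaces, initial states and noises $Y^i$,
\[
\E^{u^o}\int_\Sp\big\{{\cal H}(t,x(t),Q(z),v(z))-{\cal H}(t,x(t),Q(z),u^o(z))\big\}\,dz\ge0 .
\]
\end{corollary}

\begin{proof}
Call the integrand $\Delta$. Let $v_p$ equal $v$ on the cell $I_p$ and $u^o$ elsewhere. By Girsanov's theorem,
\[
0\le J(v_p)-J(u^o)=\E^{v_p}\int_{I_p}\Delta\,dz .
\]
The density $d\PP^{v_p}/d\PP^{u^o}$ is within $O(\sqrt h)$ of $1$ in $L^2(\PP^{u^o})$. Replacing $\E^{v_p}$ by $\E^{u^o}$ therefore costs $O(h)(\E^{u^o}\int_{I_p}\Delta^2dz)^{1/2}$. These errors sum to $O(\sqrt h)$. Sum over $p$ and let $h\to0$.
\end{proof}

Deviations of a single DM give conditional Hamiltonian inequalities of the type in \cite{C13}, at almost every phase $c$. The corollary also allows all DMs to deviate at once.

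\section{Conclusions and Future Work}

For coupled diffusions with local state feedback, relaxed strategies lose the signals that travel at high frequency, and an optimum may then fail to exist. Carrier strategies retain these signals. They contain an optimum, they leave the optimal pay-off unchanged, and under Assumptions~\ref{A2} sampled strategies approach that pay-off at a polynomial rate.

The positive results assume compact action sets, independent uncontrolled noises, and disjoint observed states. The optimal carrier strategy is of wide sense type, and we do not claim that it can be chosen without private randomization. We also do not claim that the exponent $1/16$ is sharp. Unconstrained actions, which allow signaling by impulses, and overlapping observations, which allow random carriers, remain open.

\begin{thebibliography}{99}

\bibitem{CA1} C. D. Charalambous and N. U. Ahmed, ``Centralized versus decentralized team games of distributed stochastic differential decision systems with noiseless information structures---Part I: General theory,'' arXiv:1302.3452, 2013.

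\bibitem{CA2} C. D. Charalambous and N. U. Ahmed, ``Centralized versus decentralized team games of distributed stochastic differential decision systems with noiseless information structures---Part II: Applications,'' arXiv:1302.3416, 2013.

\bibitem{W68} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol. 6, 1968.

\bibitem{W88} H. S. Witsenhausen, ``Equivalent stochastic control problems,'' \emph{Math. Control Signals Systems}, vol. 1, 1988.

\bibitem{GYBL} A. Gupta, S. Y\"uksel, T. Ba\c{s}ar, and C. Langbort, ``On the existence of optimal policies for a class of static and sequential dynamic teams,'' \emph{SIAM J. Control Optim.}, vol. 53, 2015.

\bibitem{Y20} S. Y\"uksel, ``A universal dynamic program and refined existence results for decentralized stochastic control,'' \emph{SIAM J. Control Optim.}, vol. 58, 2020.

\bibitem{C13} C. D. Charalambous, ``Dynamic team theory of stochastic differential decision systems with decentralized noiseless feedback information structures via Girsanov's measure transformation,'' arXiv:1310.1488, 2013.

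\bibitem{PY} S. Pradhan and S. Y\"uksel, ``Controlled diffusions under full, partial and decentralized information: Existence of optimal policies and discrete-time approximations,'' arXiv:2311.03254.

\bibitem{Kry} N. V. Krylov, ``Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies,'' \emph{Electron. J. Probab.}, vol. 4, 1999.

\bibitem{JPR} E. R. Jakobsen, A. Picarelli, and C. Reisinger, ``Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems,'' arXiv:1901.01193, 2019.

\bibitem{LTT} Y. Li, X. Tan, and S. Tang, ``Discrete-time approximation of stochastic optimal control with partial observation,'' arXiv:2302.03329, 2023.

\bibitem{FP} W. H. Fleming and E. Pardoux, ``Optimal control for partially observed diffusions,'' \emph{SIAM J. Control Optim.}, vol. 20, 1982.

\bibitem{EM} N. El Karoui and S. M\'el\'eard, ``Martingale measures and stochastic calculus,'' \emph{Probab. Theory Related Fields}, vol. 84, 1990.

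\bibitem{Now} A. S. Nowak, ``Correlated relaxed equilibria in nonzero-sum linear differential games,'' \emph{J. Math. Anal. Appl.}, vol. 163, 1992.

\bibitem{FK} A. Frieze and R. Kannan, ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, vol. 19, 1999.

\bibitem{BS} M. Braverman and J. Schneider, ``Information complexity is computable,'' in \emph{Proc. ICALP}, 2016.

\bibitem{Dol} Y. Dolinsky, ``Numerical schemes for $G$-expectations,'' \emph{Electron. J. Probab.}, vol. 17, 2012.

\bibitem{Tan} X. Tan, ``Discrete-time probabilistic approximation of path-dependent stochastic control problems,'' arXiv:1407.0499, 2014.

\bibitem{Ben} V. E. Bene\v{s}, ``Existence of optimal stochastic control laws,'' \emph{SIAM J. Control}, vol. 9, 1971.

\bibitem{AIM} S. Aaronson, R. Impagliazzo, and D. Moshkovitz, ``AM with multiple Merlins,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2014.

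\end{thebibliography}

\end{document}
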